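# The exact look-ahead needed to restrict a 2D system to a vertical strip, with applications to time-controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete two-dimensional (2D) system on $\mathbb N^2$ whose kernel representation has rank $r\geq1$, degree at most $d\geq 1$ in the time shift and degree at most $e\geq 1$ in the space shift. Its restriction to a vertical strip is a 1D system, which Bharti and Pal compute from a Gröbner basis. We prove that a signal on the strip belongs to the restriction if and only if it can be continued, in accordance with the given equations, for $K=r(r+1)de$ further time steps. For all $r,d,e\geq1$ there is a system for which $K-1$ steps do not suffice. Every strip with at least $d$ columns is described by the shifts of the given equations and one fixed terminal condition of order at most $K$, and this bound is also attained. As an application, we test time-controllability and zero-time-controllability of arbitrary 2D systems in polynomially many arithmetic operations, and we bound the transition time.

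## I. Introduction

This paper concerns systems of linear partial difference equations with constant coefficients on $\mathbb N^2$, where the first independent variable is time. Observing such a system for a finite time means restricting its trajectories to a vertical strip $\mathcal S_{0,H}=\{0,\dots,H\}\times\mathbb N$. The restricted trajectories obey every shifted equation that fits inside the strip. In general they obey further laws, since equations that reach beyond the strip may combine into one that does not. We ask how far beyond the strip one has to look in order to find all these laws.

The fact that the restriction is a 1D behaviour is attributed in [1] to work of Rocha from 1990. Bharti and Pal [1, Theorems 2 and 5] identify its equation module and extract generators from a Gröbner basis. They give no bound on the look-ahead, on the size of the representation or on the cost. A computability result for slices of group shifts over finite alphabets is due to Béaur and Kari [2].

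Algebraically, the look-ahead is a degree bound for the cofactors in a membership problem. General bounds go back to Hermann [3]; see also Lazard [4]. Kollár [5] found sharp bounds for the Nullstellensatz, and bounds for matrices under conditions at infinity are discussed in [6]. The closest result we know is that of Schost and St-Pierre [7], who, following Lazard [8], compute bivariate Gröbner bases from an extended Sylvester matrix. For zero-dimensional ideals generated in total degree at most $D$, with $D\geq3$, they bound the relevant cofactor degree by $2D^2+D$ for two generators and by $16D^4+2D^2+2D$ in general [7, Proposition 2].

We determine the worst case exactly, for any number of equations and dependent variables, and with no assumption of autonomy or finite dimension. Let the representation have rank $r\geq1$ and degrees at most $d\geq1$ and $e\geq1$ in the time and space shifts. Then a look-ahead of

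$$K=r(r+1)de \tag{1}$$

suffices for every $H$, and $K-1$ does not suffice in general. In the setting of [7] this gives cofactors of degree at most $2D^2$ in the leading variable, for any number of generators. We also obtain one formula for all strips with $H\geq d-1$.

We then turn to time-controllability and zero-time-controllability. Bisiacco and Valcher [9] characterised these properties algebraically on $\mathbb N\times\mathbb Z$ and related them to dead-beat control; see also [10], [11]. The test in [1] is meant for scalar autonomous systems and takes a search bound as input. The test given here covers all 2D systems and needs no such input. When the properties hold, a transition time of $K-d$ suffices after any initial strip with at least $d$ columns. For zero-time-controllability this value is optimal.

Section II collects preliminaries. Section III proves the main theorem, and Section IV shows that its constants are optimal. Section V gives the resulting algorithm, and Section VI treats controllability.

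*Notation.* We write $t$ and $s$ for the shifts $(tw)(h,k)=w(h+1,k)$ and $(sw)(h,k)=w(h,k+1)$. We put $\mathcal A=\mathbb R[t,s]$, $\mathcal A_s=\mathbb R[s]$ and $\mathbb F=\mathbb R(s)$. For an $\mathcal A_s$-module $\mathcal U$, we write $\mathbb F\mathcal U=\mathbb F\otimes_{\mathcal A_s}\mathcal U$; the rank of $\mathcal U$ is $\dim_{\mathbb F}\mathbb F\mathcal U$. The standard unit rows are $\varepsilon_j$. The symbol $x\bmod t^k$ denotes the sum of the terms of $x$ of $t$-degree less than $k$.

## II. Preliminaries

Throughout,
$$R=R_0(s)+R_1(s)t+\dots+R_d(s)t^d\in\mathcal A^{g\times q}$$
has rank $r\geq1$ and $s$-degree at most $e$, where $d,e\geq1$, and $K$ is given by (1). The behaviour is $\mathfrak B=\ker R\subseteq(\mathbb R^q)^{\mathbb N^2}$, the equation module is $\mathcal R=\mathcal A^{1\times g}R$, and the quotient module is $\mathcal M=\mathcal A^{1\times q}/\mathcal R$. The set of restrictions of elements of $\mathfrak B$ to $\mathcal S_{0,H}$ is $\mathfrak B_{\mathcal S_{0,H}}$.

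Let $\mathcal V_H$ consist of the rows in $\mathcal A^{1\times q}$ of $t$-degree at most $H$. As in [1], we identify $\sum f_ht^h\in\mathcal V_H$ with $[f_0\ \cdots\ f_H]\in\mathcal A_s^{1\times q(H+1)}$, and a signal on $\mathcal S_{0,H}$ with a 1D signal having $q(H+1)$ components. Define
$$\mathcal R_H=\mathcal R\cap\mathcal V_H,\qquad \mathcal N_H=\{xR\mid x\in\mathcal A^{1\times g},\ \deg_tx\leq H-d\}\subseteq\mathcal R_H .$$
The module $\mathcal N_H$ is the row span over $\mathcal A_s$ of the block Toeplitz matrix
$$T_H=\begin{bmatrix}R_0&\cdots&R_d&&\\&\ddots&&\ddots&\\&&R_0&\cdots&R_d\end{bmatrix}$$
with $H+1$ block columns. This matrix has no rows if $H<d$.

The following duality also underlies [1, Theorem 2].

**Proposition 1.** *If the rows of a matrix $P$ over $\mathcal A_s$ generate $\mathcal R_H$, then $\mathfrak B_{\mathcal S_{0,H}}=\ker P$. For $k\in\mathbb N$, we have $\mathfrak B_{\mathcal S_{0,H}}=(\ker T_{H+k})|_{\mathcal S_{0,H}}$ if and only if $\mathcal R_H=\mathcal N_{H+k}\cap\mathcal V_H$.*

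*Proof.* The pairing $(f,w)\mapsto(fw)(0,0)$ identifies signals on $\mathbb N^2$ with $\mathbb R$-linear functionals on $\mathcal A^{1\times q}$, and signals on $\mathcal S_{0,H}$ with functionals on $\mathcal V_H$. The kernel of a matrix becomes the annihilator of its row module.

Let $\mathcal U$ be a subspace. A functional on $\mathcal V_H$ that vanishes on $\mathcal U\cap\mathcal V_H$ extends by zero on $\mathcal U$ to $\mathcal V_H+\mathcal U$, and then to the ambient space. So the restriction of the annihilator of $\mathcal U$ is the annihilator of $\mathcal U\cap\mathcal V_H$. Apply this to $\mathcal R$ and to $\mathcal N_{H+k}$, and recall that a subspace is determined by its annihilator. ∎

We use some standard facts on polynomial matrices over a field $\Bbbk$ [12, Chapter 6]. A submodule $\mathcal U\subseteq\Bbbk[z]^{1\times n}$ of rank $m$ has a row-reduced basis $b_1,\dots,b_m$. Such a basis has the predictable degree property
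$$\deg\sum_i c_ib_i=\max_i(\deg c_i+\deg b_i).$$
The *order* $\operatorname{ord}\mathcal U=\sum_i\deg b_i$ equals the largest degree of an $m\times m$ minor of any basis matrix of $\mathcal U$.

**Lemma 2.** *The torsion submodule of $\Bbbk[z]^{1\times n}/\mathcal U$ has $\Bbbk$-dimension at most $\operatorname{ord}\mathcal U$. If $\mathcal U$ has rank $m$ and contains $m$ independent rows of degree at most $c$, then $\operatorname{ord}\mathcal U\leq mc$.*

*Proof.* Let $B$ be a basis matrix. By the Smith form, the dimension of the torsion is the degree of the greatest common divisor of the maximal minors of $B$. The $m$ given rows form a matrix $GB$ with $\det G\neq0$. Its maximal minors have degree at most $mc$, and they are those of $B$ multiplied by $\det G$. ∎

## III. Restriction to a vertical strip with bounded look-ahead

We work with the cofactors $x$ of the equations $xR$. On $\mathcal A^{1\times g}$ define the $\mathcal A_s$-linear map
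$$S\Big(\sum_{j\geq0}x_jt^j\Big)=\sum_{j\geq0}x_{j+1}t^j .$$
This is the shift-and-cut map of Rapisarda and Willems [13], taken in the time variable. Since $x=(x\bmod t^k)+t^kS^kx$, we have $t^k(S^kx)R=xR-(x\bmod t^k)R$. Hence
$$\deg_t\big((S^kx)R\big)\leq\max\{\deg_t(xR)-k,\ d-1\}. \tag{2}$$

Define the $\mathcal A_s$-modules
$$\mathcal X=\{x\mid \deg_t(xR)\leq d-1\},\quad \mathcal Z_0=\{z\mid zR=0\},\quad \mathcal Z_k=S^k\mathcal Z_0,\quad \mathcal Z=\bigcup_k\mathcal Z_k .$$
The $\mathcal Z_k$ increase with $k$, because $z=S(tz)$ and $t\mathcal Z_0\subseteq\mathcal Z_0$. Thus $S\mathcal Z=\mathcal Z$. By (2), $S\mathcal X\subseteq\mathcal X$ and $\mathcal Z\subseteq\mathcal X$. Put
$$\mathcal Y=\mathcal XR=\mathcal R_{d-1},\qquad \mathcal W=\mathcal ZR\subseteq\mathcal Y,$$
and let $\rho$ and $\omega$ be the ranks of $\mathcal Y$ and $\mathcal W$. Multiplication by $R$ induces isomorphisms
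$$\mathcal Z/\mathcal Z_0\cong\mathcal W,\qquad \mathcal X/\mathcal Z\cong\mathcal Y/\mathcal W. \tag{3}$$

We first bound the size of these two submodules of $\mathcal V_{d-1}$. The rows used for $\mathcal W$ generalise those of the Bézout matrix of two polynomials.

**Lemma 3.** *We have $\omega\leq\rho\leq rd$, $\ \operatorname{ord}\mathcal W\leq\omega(r+1)e$ and $\operatorname{ord}\mathcal Y\leq\rho(r+1)e$.*

*Proof.* Among the nonzero $r\times r$ minors of $R$, choose $\delta=\det R_{I,J}$ with the largest $t$-degree, say $\nu$. Every column of $R$ is a rational combination of the columns in $J$. Projection onto these columns is therefore injective on $\mathcal R$. It embeds $\mathcal Y$ in $\mathcal A_s^{1\times rd}$, so $\rho\leq rd$.

For $j\in J$, let $a_j\in\mathcal A^{1\times g}$ be the row of $\operatorname{adj}R_{I,J}$ indexed by $j$, padded with zeros outside $I$. By Cramer's rule, each entry of $a_jR$ is zero or, up to sign, an $r\times r$ minor of $R$. Among the entries indexed by $J$, the $j$-th is $\delta$ and the others vanish. In particular, $\deg_t(a_jR)\leq\nu$. For $i\notin I$ put
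$$z_i=\delta\varepsilon_i-\sum_{j\in J}R_{i,j}\,a_j ,$$
where $R_{i,j}$ is the $(i,j)$ entry of $R$. The row $z_iR$ vanishes on $J$, so $z_i\in\mathcal Z_0$. All $a_j$ and $z_i$ have $s$-degree at most $re$.

Let $x\in\mathcal X$ and $f=xR$, and denote their entries by $x^{(i)}$ and $f^{(j)}$. Then
$$\delta x=\sum_{j\in J}f^{(j)}a_j+\sum_{i\notin I}x^{(i)}z_i . \tag{4}$$
Indeed, the difference of the two sides vanishes outside $I$, and its part on $I$ annihilates the nonsingular matrix $R_{I,J}$.

Write $\delta=\sum_{l\leq\nu}\delta_l(s)t^l$. For every $k\geq0$,
$$\delta_\nu S^kx=S^{k+\nu}(\delta x)-\sum_{l<\nu}\delta_lS^{k+\nu-l}x .$$
Here $\delta_\nu\neq0$, and $S^kx=0$ for large $k$. Downward induction on $k$ shows that every $S^kx$ is an $\mathbb F$-linear combination of the rows $S^m(\delta x)$ with $m\geq\nu$. By (4), it is an $\mathbb F$-linear combination of rows of the two types
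$$S^m(t^la_j)\quad(m\geq\nu,\ 0\leq l\leq d-1),\qquad\qquad S^m(t^lz_i)\quad(m\geq\nu,\ l\geq0).$$
If $x\in\mathcal Z_0$, then $f=0$ and only the second type is needed.

Rows of the first type lie in $\mathcal X$ by (2), and rows of the second type lie in $\mathcal Z$. All have $s$-degree at most $re$. Multiplying by $R$, we see that $\mathbb F\mathcal Y$ is spanned by elements of $\mathcal Y$ of $s$-degree at most $(r+1)e$, and likewise for $\mathcal W$. Lemma 2 gives the bounds on the orders. ∎

**Lemma 4.** *We have $S^K\mathcal X\subseteq\mathcal Z$ and $\mathcal Z=\mathcal Z_\omega$.*

*Proof.* By (3), $\mathcal X/\mathcal Z$ is a finitely generated $\mathcal A_s$-module of rank $\rho-\omega$. The map $S$ induces an endomorphism of it. This endomorphism is nilpotent, since each generator is killed by a power of $S$. Passing to $\mathbb F$ shows that $S^{\rho-\omega}$ maps $\mathcal X/\mathcal Z$ into its torsion submodule.

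That submodule is $S$-invariant and embeds in the torsion of $\mathcal V_{d-1}/\mathcal W$. By Lemmas 2 and 3, its real dimension is at most $\omega(r+1)e$. The nilpotency index of $S$ on $\mathcal X/\mathcal Z$ is therefore at most
$$\rho-\omega+\omega(r+1)e\leq\rho(r+1)e\leq K .$$
This proves the first claim.

For the second, let $p\in\mathcal A_s$ be irreducible and put $\mathcal C_k=\mathcal Z_k+p\mathcal Z$. These modules increase, and their union is $\mathcal Z$. Since $S\mathcal Z=\mathcal Z$, we have $\mathcal C_{k+1}=S\mathcal C_k$. So the chain is constant after its first repetition, and it increases strictly until it reaches $\mathcal Z$.

By (3), $\mathcal Z/\mathcal C_0\cong\mathcal W/p\mathcal W$, which has dimension $\omega$ over the field $\mathcal A_s/(p)$. Hence $\mathcal C_\omega=\mathcal Z$. The finitely generated module $\mathcal Z/\mathcal Z_\omega$ thus equals $p(\mathcal Z/\mathcal Z_\omega)$ for every irreducible $p$. By the structure theorem over $\mathcal A_s$, it is zero. ∎

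We can now prove the main result.

**Theorem 5.** *Let $\mathfrak B=\ker R$, where $R\in\mathcal A^{g\times q}$ has rank $r\geq1$, $\deg_tR\leq d$ and $\deg_sR\leq e$, with $d,e\geq1$. Let $K=r(r+1)de$.*

*(i) For every $H\in\mathbb N$,*
$$\mathcal R_H=\mathcal N_{H+K}\cap\mathcal V_H\qquad\text{and}\qquad\mathfrak B_{\mathcal S_{0,H}}=(\ker T_{H+K})|_{\mathcal S_{0,H}} .$$
*Equivalently, every nonzero $f\in\mathcal R$ can be written as $xR$ with $\deg_tx\leq\deg_tf+K-d$.*

*(ii) Let $Y$ be a row-reduced basis matrix of $\mathcal N_{d-1+K}\cap\mathcal V_{d-1}$. It has $qd$ columns and at most $rd$ rows, and its row degrees sum to at most $K$. For every $H\geq d-1$,*
$$\mathfrak B_{\mathcal S_{0,H}}=\ker\begin{bmatrix}T_H\\ [\,0\ \ Y\,]\end{bmatrix}. \tag{5}$$

*Proof.* (i) Let $f=xR\in\mathcal R_H$ and put $n=H-d+1+K$. Since $K\geq2rd$, we have $n>rd\geq\omega$.

We claim that $S^nx\in S^K\mathcal X$. If $H\geq d-1$, then $S^{H-d+1}x\in\mathcal X$ by (2), and the claim follows. If $H<d-1$, then $t^{d-1-H}x\in\mathcal X$ and $S^K(t^{d-1-H}x)=S^nx$.

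By Lemma 4, $S^nx\in\mathcal Z=\mathcal Z_n$. Hence $S^nx=S^nz$ for some $z$ with $zR=0$. Then $f=(x-z)R$ and $\deg_t(x-z)\leq n-1=H+K-d$, so $f\in\mathcal N_{H+K}$. The opposite inclusion is clear, and Proposition 1 gives the statement on behaviours.

(ii) By (i), $Y$ is a basis matrix of $\mathcal Y$, so the bounds follow from Lemma 3. Let $f=xR\in\mathcal R_H$ and $m=H-d+1$. By (2),
$$f=(x\bmod t^m)R+t^m(S^mx)R\in\mathcal N_H+t^m\mathcal Y .$$
Both $\mathcal N_H$ and $t^m\mathcal Y$ lie in $\mathcal R_H$, so $\mathcal R_H=\mathcal N_H+t^m\mathcal Y$. Proposition 1 gives (5). ∎

The proofs in this section are valid with any field in place of $\mathbb R$.

## IV. Optimality of the bounds

As in the extremal examples for the Nullstellensatz [5], we concentrate the largest possible intersection multiplicity at one point at infinity. The first step is a Hilbert–Burch construction (cf. [14, Section 20.4]), combined with the classical bound on the vanishing order of an exponential polynomial.

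Let $n=r(r+1)/2$ and $\Phi(u)=\sum_{2\leq k<n}u^k/k!$. Let $\Lambda_0(u,v)$ be the matrix with rows $0,\dots,r$ and columns $1,\dots,r$ whose $i$-th column has $v$ in row $i-1$, $-u$ in row $i$, and zeros elsewhere. Its maximal minors are $\pm u^{r-i}v^i$ for $0\leq i\leq r$.

**Lemma 6.** *There is a constant matrix $C$ of rank at least $r-1$ such that the maximal minors of $\Lambda=\Lambda_0+C$ generate the ideal $\mathfrak a=(v-\Phi(u),\,u^n)$ of $\mathbb R[u,v]$.*

*Proof.* Suppose that $p\in\mathfrak a$ has total degree less than $r$. The function $p(u,\exp(u)-1-u)$ vanishes to order at least $n$ at $u=0$. It is a linear combination of the functions $u^i\exp(ju)$ with $i+j<r$. These form a basis of the solutions of a linear differential equation of order $n$ with constant coefficients. The function therefore vanishes identically, and their independence gives $p=0$.

The polynomials of degree less than $r$ form a space of dimension $n=\dim\mathbb R[u,v]/\mathfrak a$. They are thus a complement of $\mathfrak a$, and there are elements
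$$p_i=u^{r-i}v^i+(\text{terms of degree}<r)\in\mathfrak a,\qquad 0\leq i\leq r .$$
Reduction by total degree shows that they generate $\mathfrak a$. It also shows that every element of $\mathfrak a$ of degree at most $r$ is a constant linear combination of them. This applies to $vp_{i-1}-up_i$. Hence $[p_0\ \cdots\ p_r](\Lambda_0+C)=0$ for some constant $C$.

The row $\Delta$ of signed maximal minors of $\Lambda$ also satisfies $\Delta\Lambda=0$, and its entries have degree exactly $r$. So $\Lambda$ has rank $r$, and $\Delta=c\,[p_0\ \cdots\ p_r]$ for a nonzero rational function $c$. The $p_i$ have no common factor, because $\mathfrak a$ has finite codimension. Thus $c$ is a polynomial, and by comparing degrees it is constant.

Finally, if $\operatorname{rank}C\leq r-2$, all maximal minors of $\Lambda$ would lie in $(u,v)^2$. This contradicts $v-\Phi(u)\in\mathfrak a$. ∎

Now put
$$\gamma=s^{e-1}(t^d-s),\qquad\varphi=(1+s^e)t^d-s,\qquad Q(t,s)=\Lambda(\gamma,\varphi).$$
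The $(r+1)\times r$ matrix $Q$ has $t$-degree $d$ and $s$-degree $e$, and
$$s^{e-1}\varphi-\gamma=s^{2e-1}t^d. \tag{6}$$

**Lemma 7.** *The module $\mathcal M_Q=\mathcal A^{1\times r}/\mathcal A^{1\times(r+1)}Q$ is isomorphic to $\mathbb R[t]/(t^K)$, with $s$ acting as a power series $\eta(t)=t^d+O(t^{d+1})$. The isomorphism can be chosen to send some $\varepsilon_j$ to $1$.*

*Proof.* By Lemma 6, the maximal minors of $Q$ generate $\mathfrak b=(\varphi-\Phi(\gamma),\gamma^n)$. At a complex zero of $\mathfrak b$ we have $\gamma=\varphi=0$. Then (6) gives $st=0$, and $\varphi=0$ forces $s=t=0$. As $\mathfrak b$ annihilates $\mathcal M_Q$, so does a power of $(t,s)$. We may therefore compute $\mathcal M_Q$ over $\mathcal O=\mathbb R[[t,s]]$.

The matrix $Q(0,0)=C$ has rank at least $r-1$. By Nakayama's lemma, a single $\varepsilon_j$ generates $\mathcal M_Q$. The annihilator of a cyclic module equals its zeroth Fitting ideal [14, Section 20.2], which here is the ideal of maximal minors. So $\mathcal M_Q\cong\mathcal O/\mathfrak b\mathcal O$ with $\varepsilon_j\mapsto1$.

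As a polynomial in $t^d$ and $s$, the element $\varphi-\Phi(\gamma)$ has no constant term and has linear part $t^d-s$. By the formal implicit function theorem, it is a unit times $s-\eta(t)$, with $\eta$ as stated. Substituting $s=\eta$ in (6) gives
$$-\gamma\,\big(1-\eta^{e-1}\Phi(\gamma)/\gamma\big)=\eta^{2e-1}t^d .$$
The bracket is a unit, because $u^2$ divides $\Phi(u)$. Hence $\gamma(t,\eta(t))$ has order $2de$ in $t$, and its $n$-th power has order $2de\,n=K$. ∎

**Theorem 8.** *Let $r,d,e\geq1$. The matrices $Q$ and $Q^*=t^dQ(t^{-1},s)$ have rank $r$, $t$-degree at most $d$ and $s$-degree at most $e$.*

*(i) For $R=Q^*$ and every $H\in\mathbb N$, Theorem 5(i) fails if $K$ is replaced by $K-1$.*

*(ii) For $R=Q$, the row degrees of $Y$ in Theorem 5(ii) sum to exactly $K$.*

*Proof.* The degree bounds are clear. The rank is $r$ because $\mathcal M_Q$ is finite-dimensional.

(i) We have $Q^*=\Lambda_0(\gamma^*,\varphi^*)+t^dC$, where
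$$\gamma^*=s^{e-1}-s^et^d,\qquad\varphi^*=1+s^e-st^d .$$
Since $s^{e-1}\varphi^*-\gamma^*=s^{2e-1}$ and $\varphi^*(t,0)=1$, these two polynomials have no common complex zero. Both $\Lambda_0$ and $\Lambda$ have full column rank at every nonzero point of $\mathbb C^2$. Moreover, $Q^*=\Lambda_0(\gamma^*,\varphi^*)$ for $t=0$, and $Q^*=t^d\Lambda(t^{-d}\gamma^*,t^{-d}\varphi^*)$ for $t\neq0$.

So $Q^*$ has full column rank on all of $\mathbb C^2$. By the Nullstellensatz, its maximal minors generate the unit ideal. They annihilate the quotient module, so $\mathcal R=\mathcal A^{1\times r}$.

In particular $t^H\varepsilon_j\in\mathcal R_H$, with $j$ as in Lemma 7. Suppose that $t^H\varepsilon_j=xQ^*$ with $\deg_tx\leq H+K-1-d$. Replacing $t$ by $t^{-1}$ and multiplying by $t^{H+K-1}$ gives
$$t^{K-1}\varepsilon_j=\big(t^{H+K-1-d}x(t^{-1},s)\big)\,Q .$$
The bracket is polynomial, so $t^{K-1}\varepsilon_j$ vanishes in $\mathcal M_Q$. This contradicts Lemma 7. Hence $\mathcal R_H\neq\mathcal N_{H+K-1}\cap\mathcal V_H$, and by Proposition 1 the behaviours differ as well.

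(ii) The series $t^i\eta^m$, for $0\leq i<d$ and $m\geq0$, have orders $i+dm$, which exhaust $\mathbb N$. By Lemma 7, $\mathcal V_{d-1}$ therefore maps onto $\mathcal M_Q$, and $\mathcal V_{d-1}/\mathcal Y$ has real dimension $K$. Lemma 2 gives $\operatorname{ord}\mathcal Y\geq K$, and Theorem 5(ii) gives equality. ∎

**Example 1.** For $r=2$ and $d=e=1$, the construction yields
$$Q^*=\begin{bmatrix}1+s-st&0\\ st-1&1+s-st\\ 2t&st-1\end{bmatrix},\qquad K=6 .$$
This system has only the zero trajectory. Nevertheless, some nonzero signal on the line $h=0$ can be continued up to $h=5$ without violating any equation.

## V. Constructing the representation without a Gröbner basis

Let $T=[T'\ T'']$ be a matrix over $\mathcal A_s$, where $T'$ has $m$ columns. Let $B$ be a basis matrix of the left kernel of $T''$. We denote by $\operatorname{Elim}_m(T)$ a row-reduced basis matrix of the row module of $BT'$. Its rows, padded with zeros, generate exactly those elements of the row module of $T$ that vanish beyond column $m$.

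**Algorithm 1** (kernel representation of $\mathfrak B_{\mathcal S_{0,H}}$).

*Input:* $R$, $d$, $e$ and $H\in\mathbb N$.

1. Compute $K$ from (1). The rank may be replaced by $\min(g,q)$.
2. If $H<d-1$, return $\operatorname{Elim}_{q(H+1)}(T_{H+K})$.
3. Otherwise compute $Y=\operatorname{Elim}_{qd}(T_{d-1+K})$ and return the matrix in (5).

**Theorem 9.** *Algorithm 1 returns a kernel representation of $\mathfrak B_{\mathcal S_{0,H}}$. The number of arithmetic operations and zero tests in $\mathbb R$ is bounded by a polynomial in $g,q,d,e$ that does not depend on $H$.*

*Proof.* Correctness follows from Theorem 5 and Proposition 1. Enlarging $K$ does not change $\mathcal N_{H+K}\cap\mathcal V_H$.

The algorithm performs one elimination, on a matrix of degree at most $e$ with at most $gK$ rows and $q(K+d)$ columns. Kernel bases and Popov forms of univariate polynomial matrices can be computed in a number of field operations polynomial in the dimensions and the degree [15], [16], and Popov forms are row-reduced. Assembling (5) only requires copying entries. ∎

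## VI. Application to time-controllability and zero-time-controllability

We use the notions of [9] on $\mathbb N^2$, as in [1].

**Definition 10.** Let $N\geq1$ and $L\geq0$. We call $L$ a *transition time for $N$* if for all $w,\bar w\in\mathfrak B$ there is $w^*\in\mathfrak B$ that agrees with $w$ on $\mathcal S_{0,N-1}$ and satisfies $t^{N+L}w^*=\bar w$. We call $L$ a *zero-transition time for $N$* if this holds for $\bar w=0$ and all $w\in\mathfrak B$.

The behaviour is *time-controllable* if some $L$ is a transition time for every $N$. It is *zero-time-controllable* if some $L$ is a zero-transition time for every $N$.

Let $\mathcal M_H$ be the image of $\mathcal V_H$ in $\mathcal M$.

**Lemma 11.** *(a) $L$ is a zero-transition time for $N$ if and only if $\mathcal M_{N-1}\cap t^{N+L}\mathcal M=0$. It is a transition time for $N$ if and only if, in addition, $t$ is injective on $\mathcal M$.*

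*(b) If $m\in\mathcal M$ and $tm\in\mathcal M_H$, then $m\in\mathcal M_{\max(H,d)-1}$.*

*Proof.* (a) View trajectories as functionals on $\mathcal M$. Every functional on $\mathcal M_{N-1}$ has an extension vanishing on $t^{N+L}\mathcal M$ exactly when these two subspaces intersect trivially. Further, $L$ is a transition time exactly when the dual of
$$\mathcal M_{N-1}\oplus\mathcal M\to\mathcal M,\qquad(a,b)\mapsto a+t^{N+L}b,$$
is surjective, that is, when this map is injective.

(b) Let $p$ represent $m$. Then $tp=f+xR$ with $f\in\mathcal V_H$. Hence $t\big(p-(Sx)R\big)=f+(x\bmod t)R$ has $t$-degree at most $\max(H,d)$. ∎

**Theorem 12.** *Under the hypotheses of Theorem 5, $\mathfrak B$ is zero-time-controllable if and only if*
$$\mathcal M_{d-1}\cap t^K\mathcal M=0. \tag{7}$$
*It is time-controllable if and only if (7) holds and $t$ is injective on $\mathcal M$.*

*In the respective cases, every $L\geq K-\min(N,d)$ is a zero-transition time, or a transition time, for $N$. For all $r,d,e\geq1$, the behaviour $\ker Q$ is zero-time-controllable and its least zero-transition time for $N=d$ is $K-d$.*

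*Proof.* **Sufficiency.** Assume (7). For $N\leq d$ it gives $\mathcal M_{N-1}\cap t^K\mathcal M=0$. For $N>d$, suppose that $t^{N-d+K}m\in\mathcal M_{N-1}$. Applying Lemma 11(b) $N-d$ times gives $t^Km\in\mathcal M_{d-1}$, so $t^Km=0$. Lemma 11(a) now yields the stated times. In particular, $L=K-1$ works for every $N$.

**Necessity.** Assume that $\mathfrak B$ is zero-time-controllable. Put $\mathcal E=\mathcal M_{d-1}\cong\mathcal V_{d-1}/\mathcal Y$ and $\mathcal J_k=\mathcal E\cap t^k\mathcal M$. By Lemma 11, $\mathcal J_k=0$ for large $k$, and
$$\mathcal J_{k+1}=\mathcal E\cap t\mathcal J_k. \tag{8}$$
Let $\tau$ be the real dimension of the $\mathcal A_s$-torsion of $\mathcal E$. By Lemmas 2 and 3, $\tau\leq\rho(r+1)e$.

Consider any decreasing chain of submodules of $\mathcal E$ that obeys the recursion (8) and is eventually zero. The recursion persists after tensoring with $\mathbb F$, and a repetition would make the chain constant. So the rank drops at each step while it is positive. Once the terms are torsion, their real dimension drops at each step while it is positive. Thus, from a term of rank $a$, the chain becomes torsion within $a$ steps and zero within $a+\tau$ steps. We apply this to two chains.

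First consider $\mathcal J_k$. The preimage of $\mathcal J_d$ in $\mathcal V_{d-1}$ is $\{f\bmod t^d\mid f\in\mathcal R\}$. It has rank at most $rd$, since $\mathbb F\mathcal R$ is free of rank $r$ over $\mathbb F[t]$. So $\mathcal J_d$ has rank at most $rd$. As $d+rd\leq K$, the module $\mathcal J_K$ is torsion.

Next let
$$\mathcal G=\{m\in\mathcal M\mid c\,t^jm=0\text{ for some }j\geq0\text{ and some nonzero }c\in\mathcal A_s\}.$$
We have $tm\in\mathcal G$ if and only if $m\in\mathcal G$. Hence $\mathcal G_k=\mathcal J_k\cap\mathcal G$ also obeys (8). Since $\mathcal J_K$ is torsion, $\mathcal G_K=\mathcal J_K$.

To bound the rank of $\mathcal G_0$, take a row-reduced basis of $\mathbb F\mathcal R$ over $\mathbb F[t]$, with degrees $d_1,\dots,d_r$. This module is generated in degree at most $d$. The predictable degree property therefore gives $d_i\leq d$ and $\rho=\sum_i(d-d_i)$. By Lemma 2, the $\mathbb F[t]$-torsion of $\mathbb F\mathcal M$ has dimension at most $\sum_id_i=rd-\rho$. It contains $\mathbb F\mathcal G$, so $\mathcal G_0$ has rank at most $rd-\rho$. Since
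$$rd-\rho+\tau\leq rd-\rho+\rho(r+1)e\leq rd(r+1)e=K,$$
we obtain $\mathcal J_K=\mathcal G_K=0$. This is (7). The criterion for time-controllability follows from Lemma 11(a).

**Optimality.** By Lemma 7, $t^K\mathcal M_Q=0$ and $t^{K-1}\mathcal M_Q\neq0$. By the proof of Theorem 8(ii), $\mathcal V_{d-1}$ maps onto $\mathcal M_Q$. So (7) holds for $\ker Q$, and $L$ is a zero-transition time for $N=d$ exactly when $d+L\geq K$. ∎

Condition (7) can be checked on the matrix already used in Algorithm 1.

**Algorithm 2** (test for time-controllability and zero-time-controllability).

*Input:* $R$, $d$ and $e$.

1. With $K$ as in Algorithm 1, form $T=T_{d-1+K}$. Obtain $T^\circ$ by deleting its last $qd$ columns.
2. Compute $Y=\operatorname{Elim}_{qd}(T)$ and $Y^\circ=\operatorname{Elim}_{qd}(T^\circ)$. If their row modules differ, report that neither property holds and stop.
3. Compute a basis matrix $B_0$ of the left kernel of $R_0$ over $\mathcal A_s$. If the rows of $B_0[R_1\ \cdots\ R_d]$ lie in the row module of $Y$, report that both properties hold. Otherwise report that only zero-time-controllability holds.

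**Theorem 13.** *Algorithm 2 is correct for every nonzero $R\in\mathcal A^{g\times q}$ with degree bounds $d,e\geq1$. It uses a number of arithmetic operations and zero tests that is polynomial in $g,q,d,e$.*

*Proof.* The rows of $T^\circ$ are those of $t^jR\bmod t^K$ for $0\leq j<K$. They generate $\{f\bmod t^K\mid f\in\mathcal R\}$. Hence the rows of $Y^\circ$ generate $\mathcal V_{d-1}\cap(\mathcal R+t^K\mathcal A^{1\times q})$, which is the preimage of $\mathcal M_{d-1}\cap t^K\mathcal M$. Step 2 therefore tests (7). By the proof of Theorem 12, that criterion remains valid if $K$ is enlarged.

Suppose that $tf=xR$, and put $x_0=x\bmod t$. Then $x_0R_0=0$ and
$$f\equiv x_0(R_1+R_2t+\dots+R_dt^{d-1})\pmod{\mathcal R}.$$
Conversely, whenever $x_0R_0=0$, the right-hand side lies in $\mathcal V_{d-1}$ and its product with $t$ is $x_0R\in\mathcal R$. So Step 3 tests whether $t$ is injective on $\mathcal M$.

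Theorem 12 gives correctness. The cost is bounded as in Theorem 9, since inclusions of row modules can be decided by comparing Popov forms. ∎

**Example 2.** Let $R=\begin{bmatrix}t\\ s-1\end{bmatrix}$, so that $K=2$. Here $Y$ and $Y^\circ$ both generate the ideal $(s-1)$, while $B_0=[1\ \ 0]$ and $B_0R_1=1$. The system is zero-time-controllable but not time-controllable. Indeed, its trajectories are constant on the line $h=0$ and vanish elsewhere.

The equation ideal is not principal, so the criterion of [1, Proposition 7(ii)] and the test based on it would reject this system. That criterion is therefore not necessary when there are several equations.

## VII. Conclusion

For representations of rank $r\geq1$ and degrees at most $d,e\geq1$, the worst-case look-ahead needed to restrict a 2D system to a vertical strip is exactly $r(r+1)de$. The same number is the largest possible order of the restriction to $d$ columns. It is also the worst-case time by which a zero-time-controllable system can be brought to rest when its first $d$ columns are prescribed. The arguments use the fact that $\mathcal A_s$ is a principal ideal domain, and they do not cover systems with several space variables.

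## References

[1] A. Bharti and D. Pal, "From 2D system to 1D system via restriction to a vertical strip: applications to time-controllability and zero-time-controllability," arXiv:2610.08415, 2026.

[2] P. Béaur and J. Kari, "Effective projections on group shifts to decide properties of group cellular automata," arXiv:2301.11133, 2023.

[3] G. Hermann, "Die Frage der endlich vielen Schritte in der Theorie der Polynomideale," *Math. Ann.*, vol. 95, pp. 736–788, 1926.

[4] D. Lazard, "Algèbre linéaire sur $K[X_1,\dots,X_n]$ et élimination," *Bull. Soc. Math. France*, vol. 105, pp. 165–190, 1977.

[5] J. Kollár, "Sharp effective Nullstellensatz," *J. Amer. Math. Soc.*, vol. 1, pp. 963–975, 1988.

[6] E. Götmark, "Explicit solutions of division problems for matrices of polynomials," arXiv:0806.1665, 2008.

[7] É. Schost and C. St-Pierre, "$p$-adic algorithm for bivariate Gröbner bases," arXiv:2312.14116, 2023.

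[8] D. Lazard, "Ideal bases and primary decomposition: case of two variables," *J. Symbolic Comput.*, vol. 1, pp. 261–270, 1985.

[9] M. Bisiacco and M. E. Valcher, "Zero-time-controllability and dead-beat control of two-dimensional behaviors," *SIAM J. Control Optim.*, vol. 51, pp. 195–220, 2013.

[10] A. J. Sasane, E. G. F. Thomas and J. C. Willems, "Time-autonomy versus time-controllability," *Systems Control Lett.*, vol. 45, pp. 145–153, 2002.

[11] U. Oberst and M. Scheicher, "Time-autonomy and time-controllability of discrete multidimensional behaviours," *Int. J. Control*, vol. 85, 2012.

[12] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[13] P. Rapisarda and J. C. Willems, "State maps for linear systems," *SIAM J. Control Optim.*, vol. 35, pp. 1053–1091, 1997.

[14] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[15] T. Mulders and A. Storjohann, "On lattice reduction for polynomial matrices," *J. Symbolic Comput.*, vol. 35, pp. 377–401, 2003.

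[16] W. Zhou, G. Labahn and A. Storjohann, "Computing minimal nullspace bases," in *Proc. ISSAC*, 2012, pp. 366–373.
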